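# How Many Clients Does a Common Adapter Need? A Sharp, Width-Free Answer for Two-Level LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-level LoRA gives every client the sum of a common adapter of rank $r$ and a private adapter of rank $\tilde r<r$. We ask how many clients must take part in training before the common adapter also works for clients who join later. We study the linear model, with an arbitrary distribution of clients.

Suppose that some common adapter serves the whole population. We prove that the worst-case number of clients needed to serve all but an $\epsilon$ fraction is
$$(1+o(1))\,\frac{\tilde r^{\,2}\ln \tilde r}{\epsilon}\qquad(\tilde r\to\infty,\ \epsilon\to0).$$
This number depends neither on the size of the layer nor on the rank $r$ of the adapter being learned. Every adapter that fits the training clients attains the upper bound. The lower bound holds for all algorithms and is built from dense Ruzsa–Szemerédi graphs. We also prove a width-free generalization bound for the bilevel least-squares objective when no exact fit exists, and show that giving new clients a moderately larger rank does not remove the need for many training clients.

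## 1. Introduction

Low-rank adaptation (LoRA) fine-tunes a frozen matrix $W_0\in\mathbb R^{m\times n}$ through a trainable low-rank update (Hu et al., 2021). For heterogeneous federated data, Hao et al. (2025) propose PF2LoRA, in which client $k$ uses the weight
$$W_0+BA+D_kC_k .$$
The common adapter $BA$ has rank at most $r$, and the client-specific adapter $D_kC_k$ has rank at most $\tilde r<r$. Training is a bilevel problem. Each client fits its own adapter, and the common adapter minimizes the average of the resulting losses over $M$ clients.

When the $M$ clients are sampled from a population, this average can overfit. A common adapter may leave a residual of rank $\tilde r$ for every training client and a residual of higher rank for newcomers. More local data does not prevent this. We therefore ask:

> *How large must $M$ be for a new client to be able to personalize the learned common adapter at rank $\tilde r$?*

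Counting the parameters of $BA$ suggests about $r(m+n)$ clients. At the other extreme, three tasks suffice in a related model with independent Gaussian private adapters (Block et al., 2024). We show that for general populations the answer is determined by $\tilde r$. Our contributions are as follows.

- We prove that $(1+o(1))\tilde r^2\ln\tilde r/\epsilon$ clients suffice for every adapter that fits them (Theorem 4.2). No diversity, incoherence or norm assumption is needed.
- We prove that every algorithm needs $(1-2\epsilon-o(1))\tilde r^2\ln\tilde r/\epsilon$ clients (Theorem 4.3). Thus the logarithm is necessary, and the leading constant is exact as $\epsilon\to0$.
- We extend the upper bound to populations that cannot be fitted exactly (Theorem 5.1). We also show that if new clients receive $s<\tilde r^{1-\Omega(1)}$ extra ranks, then $\Omega(\tilde r^2/((s+1)\epsilon))$ clients are still necessary (Theorem 5.2).

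## 2. Related Work

**Shared and Private Adapters.** Hao et al. (2025) analyze optimization on one machine and a regression example with two fixed clients. Peng et al. (2026) evaluate PF2LoRA and a three-level extension on held-out clients. Their theorem bounds a client's excess risk by Rademacher and discrepancy terms. Arunan (2026) studies the number of examples needed to train one adapter.

The closest theory is that of Block et al. (2024). Their tasks are perturbations $U_kU_k^\top$ of a shared matrix, with Gaussian $U_k$. They prove that three tasks identify the shared matrix when the dimension is large enough, and that any zero-loss solution can be adapted at three times the rank. In contrast, we allow arbitrary populations and keep the rank budget fixed.

**Generalization across Clients.** The gap between participating and new clients was emphasized by Yuan et al. (2022), and the sampling model goes back to Baxter (2000). Dimension-free bounds are known for personalization regularized by Euclidean distance (Denevi et al., 2018). For a rank constraint, general results on polynomially parameterized classes (Goldberg & Jerrum, 1995) give about $r(m+n)/\epsilon$ clients, up to logarithms. We know of no earlier bound for this problem that is both width-free and distribution-free, and of no earlier lower bound.

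**Techniques.** Removing the ambient dimension by a generic projection is a classical device in extremal set theory (Lovász, 1977). Arriaga & Vempala (2006) used random projections to prove margin bounds. Our degree count follows the use of Bézout's inequality by Heintz (1983).

The lower bound uses the graphs of Alon, Moitra & Sudakov (2012). Its logarithm is related to the one in the VC dimension of unions (Eisenstat & Angluin, 2007). Its second-moment calculation resembles those for all-or-nothing transitions in group testing (Niles-Weed & Zadik, 2021). The main new step is to realize such a testing problem with matrices of size $\tilde r+1$, using almost all of their entries, so that no choice of adapter can bypass it.

## 3. Preliminaries

Throughout, $1\le\tilde r<r\le\min(m,n)$ and $d=\tilde r+1$. We write $[N]=\{1,\dots,N\}$.

**Clients.** We use multivariate linear regression, as in Section 5 of Hao et al. (2025). A client is described by its target update $W\in\mathbb R^{m\times n}$. Its inputs $\xi$ satisfy $\mathbb E\xi\xi^\top=I$, and its responses are $(W_0+W)\xi$ plus independent centered noise. With common adapter $S=BA$ and private adapter $DC$, its excess squared loss is $\|W-S-DC\|_F^2$.

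**The bilevel objective.** By the Eckart–Young theorem, the lower-level problem has value $\ell(W-S)$, where
$$\ell(X)=\sum_{j>\tilde r}\sigma_j(X)^2$$
and the singular values are in decreasing order. Let $W_1,\dots,W_M$ be i.i.d. from a Borel distribution $\mathcal P$, and let $\mathcal P_M$ be their empirical distribution. The upper-level objective and its population version are
$$\Phi_M(S)=\frac1M\sum_{k=1}^M\ell(W_k-S),\qquad \Phi(S)=\mathbb E_{W\sim\mathcal P}\,\ell(W-S).$$

**Client complexity.** We say that $S$ *serves* $W$ if $\operatorname{rank}(W-S)\le\tilde r$. Define
$$\operatorname{err}(S)=\mathcal P\{W:\operatorname{rank}(W-S)>\tilde r\}.$$
The population is *realizable* if some $S$ of rank at most $r$ has $\operatorname{err}(S)=0$.

A *learner* is a measurable, possibly randomized map from $(W_1,\dots,W_M)$ to a matrix $\hat S$. It sees the targets exactly, which isolates the cost of sampling clients from the cost of sampling local data. Let $M^*(\epsilon,\delta)$ be the least $M\geq1$ for which some learner with outputs of rank at most $r$ achieves $\Pr[\operatorname{err}(\hat S)\le\epsilon]\ge1-\delta$ on every realizable population.

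## 4. The Client Complexity of Two-Level LoRA

**Theorem 4.1 (Client complexity).** *Fix $\eta,\delta\in(0,1)$. For all sufficiently large $\tilde r$, uniformly over $r,m,n$ and $\epsilon\in(0,1/2)$,*
$$(1-2\epsilon-\eta)\frac{\tilde r^2\ln\tilde r}{\epsilon}\ \le\ M^*(\epsilon,\delta)\ \le\ (1+\eta)\frac{\tilde r^2\ln\tilde r}{\epsilon}.$$

Each inequality follows from a stronger statement.

**Theorem 4.2 (Every exact fit generalizes).** *For every $\mathcal P$, $\epsilon\in(0,1)$ and $\rho>1$,*
$$\Pr\big[\exists S\in\mathbb R^{m\times n}:\ \Phi_M(S)=0,\ \operatorname{err}(S)>\epsilon\big]\le(\rho d)^{d^2}e^{-(1-1/\rho)\epsilon M}.$$

**Remark**: The bound covers all zero-loss solutions, so it does not matter which one the optimizer selects. For $\tilde r=2$, $\epsilon=0.1$ and $\delta=0.05$, the choice $\rho=4$ shows that 339 clients suffice for a layer of any size. A rank-8 common adapter for one $768\times768$ matrix has 12,288 parameters. If $H$ matrices are adapted and all must be served, the exponent $d^2$ becomes $Hd^2$ (Appendix A).

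**Theorem 4.3 (No learner does better).** *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $\tilde r$. Let $\epsilon\in(0,1/2)$ and $1\le M\le(1-2\epsilon-\eta)\tilde r^2\ln\tilde r/\epsilon$. For every learner, with outputs of any rank, there is a realizable population on which*
$$\Pr[\operatorname{err}(\hat S)\le\epsilon]\le e^{-c\tilde r^2\ln\tilde r}.$$

**Remark**: The inverse of the hard adapter stores about $d^2$ symbols, each from an alphabet of size nearly $d$. Induced matchings arrange these symbols into diagonal submatrices. A *probe* client guesses all symbols in one submatrix, and is served if at least one guess is right. Such a client reveals very little.

Probes alone are easy to serve, because they have low rank and $S=0$ serves them all. We therefore add *guard* clients. They force the adapter to be invertible and reveal nothing about the symbols.

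*Proof of Theorem 4.1.* The lower bound is immediate from Theorem 4.3. For the upper bound, output any $S$ with $\operatorname{rank}S\le r$ and $\Phi_M(S)=0$. One exists almost surely, and semialgebraic selection makes the choice measurable. By Theorem 4.2 with $\rho=\ln d$, it suffices that
$$M\ge\frac{d^2\ln(d\ln d)+\ln(1/\delta)}{(1-1/\ln d)\,\epsilon}.\qquad\square$$

## 5. Inexact Fits and Extra Rank

An exact fit need not exist. In the synthetic example of Hao et al. (2025), the two targets almost surely differ by a matrix of rank 7, while two models with a common adapter differ by rank at most $2\tilde r=4$. The next result does not assume realizability.

**Theorem 5.1 (Generalization of the bilevel objective).** *For every $\gamma\in(0,1]$ there is $C_\gamma$ with the following property. Let $\mathcal P$ be arbitrary, let $\epsilon,\delta\in(0,1/2)$, and suppose*
$$M\ge\frac{C_\gamma}{\epsilon}\left[\Big(\tilde r+\ln\frac1\epsilon\Big)^2\ln\frac{\tilde r}{\epsilon}+\ln\frac1\delta\right].$$
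*With probability at least $1-\delta$, for all $S\in\mathbb R^{m\times n}$ and $\tau\ge0$,*
$$\mathcal P\{\ell(W-S)>(1+\gamma)\tau\}\le(1+\gamma)\,\mathcal P_M\{\ell(W-S)>\tau\}+\epsilon.\tag{1}$$
*If $\|W\|_F\le1$ almost surely, then on the same event every $S$ with $\Phi_M(S)\le1$ satisfies*
$$\Phi(S)\le(1+\gamma)^2\Phi_M(S)+9\epsilon.\tag{2}$$

**Remark**: The norm of $S$ is unrestricted, and (2) applies to every adapter that does at least as well as $S=0$ in training. Fix $\gamma$ and $\delta$. Taking $\tau=0$ and using Theorem 4.3 shows that the number of clients required for (1) is of optimal order when $\tilde r^{-O(1)}\le\epsilon\le1/4$.

**Remark**: Suppose each client's excess loss at the update $Z$ lies between $\mu\|Z-W\|_F^2$ and $L\|Z-W\|_F^2$. Its excess loss after personalization then lies between $\mu\ell(W-S)$ and $L\ell(W-S)$. So (1) holds for that loss, with an extra factor $L/\mu$ in the left-hand threshold. This covers well-conditioned covariances that vary across clients.

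Next, allow a new client rank $\tilde r+s$, and put $\operatorname{err}_s(S)=\mathcal P\{\operatorname{rank}(W-S)>\tilde r+s\}$. If $s=\tilde r$ and the output rank is unrestricted, one client suffices on a realizable population: output $W_1$. Smaller increases still leave a polynomial requirement.

**Theorem 5.2 (Extra rank).** *Fix $\eta\in(0,1)$ and let $\tilde r$ be sufficiently large. Suppose $1\le s+1\le\tilde r^{1-\eta}$, $\min(m,n)>\tilde r+s$ and $\epsilon\in(0,1/2)$. If*
$$M\le\frac{\tilde r^2}{80(s+1)\epsilon},$$
*then every learner, with outputs of any rank, has $\Pr[\operatorname{err}_s(\hat S)>\epsilon]\ge3/4$ on some realizable population.*

## 6. Conclusion

In the linear model, the worst-case number of clients needed to learn the common adapter is asymptotic to $\tilde r^2\ln\tilde r/\epsilon$. Widening the layer or raising the common rank requires no additional clients, whereas raising the private rank does.

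The results are statistical. They do not show that PF2LoRA, or any efficient algorithm, reaches a small training objective. The lower bounds are asymptotic in $\tilde r$. We leave open the exact constant for fixed $\epsilon$, and an upper bound matching Theorem 5.2.

## References

- Alon, N., Moitra, A., and Sudakov, B. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012. arXiv:1111.0253.
- Anthony, M. and Shawe-Taylor, J. A result of Vapnik with applications. *Discrete Applied Mathematics*, 1993.
- Arriaga, R. and Vempala, S. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 2006.
- Arunan J. Tight sample complexity for low-rank adaptation: Matching bounds and rank selection. arXiv:2607.27680, 2026.
- Baxter, J. A model of inductive bias learning. *JAIR*, 2000.
- Block, J. L., Srinivasan, S., Collins, L., Mokhtari, A., and Shakkottai, S. Provable meta-learning with low-rank adaptations. arXiv:2410.22264, 2024.
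- Denevi, G., Ciliberto, C., Stamos, D., and Pontil, M. Learning to learn around a common mean. *NeurIPS*, 2018.
- Eisenstat, D. and Angluin, D. The VC dimension of $k$-fold union. *Information Processing Letters*, 2007.
- Farahat, H. K. and Ledermann, W. Matrices with prescribed characteristic polynomials. *Proc. Edinburgh Math. Soc.*, 1959.
- Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- Hao, J., Wu, Y., Payani, A., Lee, M., and Liu, M. Personalized federated fine-tuning for heterogeneous data: An automatic rank learning approach via two-level LoRA. arXiv:2503.03920, 2025.
- Heintz, J. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 1983.
- Hu, E. J., et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.
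- Lovász, L. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, 1977.
- Musco, C. and Musco, C. Projection-cost-preserving sketches: Proof strategies and constructions. arXiv:2004.08434, 2020.
- Niles-Weed, J. and Zadik, I. It was "all" for "nothing": Sharp phase transitions for noiseless discrete channels. *COLT*, 2021.
- Peng, Z., et al. HiLoRA: Hierarchical low-rank adaptation for personalized federated learning. arXiv:2603.02785, 2026.
- Yuan, H., Morningstar, W., Ning, L., and Singhal, K. What do we mean by generalization in federated learning? *ICLR*, 2022.

## A. Proof of Theorem 4.2

Events below that assert the existence of a matrix or a point are projections of Borel sets. They are therefore measurable in the completed probability spaces.

### A.1. Basic Lemma

We use Bézout's inequality in the following form (Heintz, 1983). Let $Z\subseteq\mathbb C^\nu$ be an irreducible variety, and let $f$ be a polynomial of degree at most $d$ that does not vanish identically on $Z$. Then the irreducible components of $Z\cap\{f=0\}$, if there are any, have dimension $\dim Z-1$, and their degrees sum to at most $d\deg Z$.

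**Lemma A.1 (Common zeros of random polynomials).** *Let $f,f_1,\dots,f_M$ be i.i.d. random polynomials of degree at most $d$ on $\mathbb C^\nu$. Call $z$ bad if $\Pr[f(z)\ne0]>\epsilon$. For $\rho>1$, put $\beta=1-(1-1/\rho)\epsilon$. The probability that $f_1,\dots,f_M$ have a bad common zero is at most $(\rho d)^\nu\beta^M$.*

*Proof.* For irreducible $Z$, put $\omega(Z)=\deg Z\cdot(\rho d)^{\dim Z}$. Let $\pi_M(Z)$ be the probability of a bad common zero in $Z$. We prove $\pi_M(Z)\le\omega(Z)\beta^M$ for all $Z$, by induction on $M$. The case $M=0$ holds because $\omega(Z)\ge1$.

If $Z$ has no bad point, then $\pi_M(Z)=0$. Otherwise, the probability $\alpha$ that $f_1$ does not vanish identically on $Z$ exceeds $\epsilon$. On that event, Bézout's inequality shows that the components of $Z\cap\{f_1=0\}$ have total weight at most $\omega(Z)/\rho$. Condition on $f_1$ and apply the induction hypothesis to $f_2,\dots,f_M$, with a union bound over the components. This gives
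$$\pi_M(Z)\le(1-\alpha+\alpha/\rho)\,\omega(Z)\beta^{M-1}\le\omega(Z)\beta^M .$$
Finally take $Z=\mathbb C^\nu$. $\square$

### A.2. Proof

Draw standard Gaussian matrices $U\in\mathbb R^{d\times m}$ and $V\in\mathbb R^{n\times d}$, independently of each other and of the clients. Associate with a client $W$ the polynomial
$$f_W(Z)=\det(UWV-Z),\qquad Z\in\mathbb C^{d\times d}.$$
It has degree $d$ in $d^2$ variables.

If $\operatorname{rank}X<d$, then $\det(UXV)=0$. If $\operatorname{rank}X\ge d$, then $\det(UXV)$ is a nonzero polynomial in $(U,V)$, and so it is nonzero almost surely. By Fubini's theorem, each fixed $S$ satisfies
$$\mathcal P\{W:f_W(USV)\ne0\}=\operatorname{err}(S)\quad\text{for almost every }(U,V).$$

Fix a sample for which some $S$ has $\Phi_M(S)=0$ and $\operatorname{err}(S)>\epsilon$. For almost every $(U,V)$, the point $USV$ is then a bad common zero of $f_{W_1},\dots,f_{W_M}$. For each fixed $(U,V)$, Lemma A.1 bounds the probability of such a zero by $(\rho d)^{d^2}\beta^M$. A second application of Fubini's theorem completes the proof. $\square$

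For $H$ adapted matrices, project each one separately and use $\sum_{h=1}^H\zeta_h\det(U_hW^{(h)}V_h-Z_h)$, with fresh standard Gaussians $\zeta_h$ for every client. This polynomial has degree $d$ in $Hd^2$ variables. At a fixed point it is almost surely nonzero whenever one of the determinants is nonzero, so the same proof applies.

## B. Proof of Theorem 4.3

It suffices to treat $m=n=d$. For larger layers, pad the targets with zeros. If a matrix serves a padded target, then its upper-left $d\times d$ block serves the original target. Every $d\times d$ adapter has rank at most $d\le r$. In size $d$, the adapter $S$ serves $W$ exactly when $\det(W-S)=0$.

For ordered tuples $R,R'$ of indices, $X[R,R']$ denotes the corresponding submatrix. The matrix $E_R$ has as its columns the standard basis vectors indexed by $R$.

### B.1. Basic Lemmas

**Lemma B.1 (Diagonal blocks).** *Fix $\kappa\in(0,1)$. Let $N$ be sufficiently large and let $1\le b\le N^{1-\kappa}$ be an integer. There are $t$ pairs $(R_i,R_i')$ of ordered $b$-element subsets of $[N]$, with $R_i\cap R_i'=\emptyset$ and*
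$$(1-\kappa)N^2\le tb\le N^2,$$
*that have the following property. For every $x=(x_1,\dots,x_t)\in(\mathbb R^b)^t$, some $X(x)\in\mathbb R^{N\times N}$ satisfies $X(x)[R_i,R_i']=\operatorname{diag}(x_i)$ for all $i$.*

*Proof.* Theorem 2.6 of Alon, Moitra & Sudakov (2012) states the following, for a fixed integer $C$ and $N'=C^j$ with $j\ge2C$ even. There is a graph on $N'$ vertices that misses at most $(N')^{2-1/(2C^4\ln C)+o(1)}$ edges, and whose edges are covered by $(N')^{1+2\ln(10.5)/\ln C+o(1)}$ disjoint induced matchings.

Choose $C$ large in terms of $\kappa$, choose $N'\in[N,C^2N]$, and restrict the graph to $N$ vertices. The result misses $o(N^2)$ edges and is partitioned into $O(N^{1+\kappa/2})$ induced matchings. Cut each matching into pieces of size $b$. Discarding the remainders loses $O(N^{2-\kappa/2})$ edges.

A piece with edges $u_1v_1,\dots,u_bv_b$ gives two pairs, $((u_j)_j,(v_j)_j)$ and $((v_j)_j,(u_j)_j)$. Thus $tb=(1-o(1))N^2$. Put $x_{ij}$ in position $(R_i(j),R_i'(j))$ and zero elsewhere. These positions are distinct, and each is an edge of the graph. The off-diagonal positions of $R_i\times R_i'$ are non-edges because the matching is induced, so they contain zeros. $\square$

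The next lemma is a special case of a result of Farahat & Ledermann (1959).

**Lemma B.2 (Bordering).** *Suppose $Y\in\mathbb R^{N\times N}$ has $N$ distinct real eigenvalues. Every monic real polynomial $g$ of degree $N+1$ is the characteristic polynomial of a real matrix with upper-left block $Y$.*

*Proof.* After a similarity we may assume $Y=\operatorname{diag}(y_1,\dots,y_N)$. Append a column $(c_1,\dots,c_N)^\top$, a row of ones, and a corner entry $c_0$. The characteristic polynomial becomes
$$\prod_j(z-y_j)\cdot\Big(z-c_0-\sum_j\frac{c_j}{z-y_j}\Big).$$
Read off $c_0,\dots,c_N$ from the partial fraction expansion of $g(z)/\prod_j(z-y_j)$. $\square$

**Hidden adapters.** Apply Lemma B.1 with $N=d-2$ and $b=\lfloor N^{1-\kappa}\rfloor$, and put $K=tb$. The parameter $\kappa$ and an integer $q\ge2$ are chosen in Section B.2.

For $x\in([q]^b)^t$, add $\operatorname{diag}(\Lambda,2\Lambda,\dots,N\Lambda)$ to $X(x)$. For large $\Lambda$ the Gershgorin discs are disjoint, so the eigenvalues are real and distinct. The blocks $[R_i,R_i']$ do not change, since $R_i\cap R_i'=\emptyset$. Now apply Lemma B.2 twice, first with $g$ and then with $h$, where
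$$g(z)=\prod_{j=1}^{d-1}(z+j),\qquad h(z)=\prod_{j=1}^{d}(z-j).$$
We obtain an invertible $Y_x\in\mathbb R^{d\times d}$. By construction and Cramer's rule,
$$Y_x[R_i,R_i']=\operatorname{diag}(x_i),\qquad e_d^\top(zI-Y_x)^{-1}e_d=\frac{g(z)}{h(z)}.$$

The hidden adapter is $S_x=Y_x^{-1}$. The identity $(wI-Y^{-1})^{-1}=w^{-1}I-w^{-2}(w^{-1}I-Y)^{-1}$ gives
$$e_d^\top(wI-S_x)^{-1}e_d=\psi(w):=\frac1w-\frac{g(1/w)}{w^2\,h(1/w)}.\tag{3}$$
The rational function $\psi$ does not depend on $x$. Since $g$ and $h$ have no common root, $\psi$ has a pole at each of $1,1/2,\dots,1/d$. These are the eigenvalues of $S_x$.

**Guards and probes.** Fix a compact interval $\mathcal I\subset(1,\infty)$ of positive length on which $\psi$ has no zero or pole. For $w\in\mathcal I$, $i\in[t]$ and $a\in[q]^b$, define
$$G_w=wI-\frac{e_de_d^\top}{\psi(w)},\qquad P_{i,a}=E_{R_i'}\operatorname{diag}(a)^{-1}E_{R_i}^\top .$$
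Put $p=(1-1/q)^b$.

**Lemma B.3 (Guards).** *Every $S_x$ serves every $G_w$. A singular matrix $S$ serves $G_w$ for only finitely many $w$.*

*Proof.* If $w\in\mathcal I$ is not an eigenvalue of $S$, then
$$\det(G_w-S)=\det(wI-S)\left(1-\frac{e_d^\top(wI-S)^{-1}e_d}{\psi(w)}\right).$$
For $S=S_x$ this vanishes by (3). A singular $S$ has at most $d-1$ nonzero eigenvalues, so $e_d^\top(wI-S)^{-1}e_d$ has at most $d-1$ nonzero poles. It is therefore a different rational function from $\psi$, and the two agree at only finitely many points. $\square$

**Lemma B.4 (Probes).** *The adapter $S_x$ serves $P_{i,a}$ if and only if $a_j=x_{ij}$ for some $j$. For each $i$, every invertible $S$ fails to serve at least a fraction $p$ of the probes $P_{i,a}$.*

*Proof.* For invertible $S$, Sylvester's determinant identity gives
$$\det(S-P_{i,a})=\frac{\det S}{a_1\cdots a_b}\,\det\big(\operatorname{diag}(a)-S^{-1}[R_i,R_i']\big).$$
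For $S=S_x$ the last determinant is $\prod_j(a_j-x_{ij})$.

For general invertible $S$, the last determinant has degree at most one in each $a_j$, and the coefficient of $a_1\cdots a_b$ is 1. Such a polynomial is nonzero at no fewer than $(q-1)^b$ points of $[q]^b$. Indeed, by induction its coefficient of $a_b$ is nonzero for at least $(q-1)^{b-1}$ values of $(a_1,\dots,a_{b-1})$. For each of these, at most one value of $a_b$ is a root. $\square$

**Populations.** Fix $\lambda\in(0,1/2]$. A client from the reference distribution $\mathcal Q$ is a guard with uniform $w$ with probability $1-\lambda$. Otherwise it is a probe with uniform $(i,a)$. Lemmas B.3 and B.4 imply
$$\mathcal Q\{W: S\text{ does not serve }W\}\ge\min(1-\lambda,\lambda p)=\lambda p\qquad\text{for every }S.\tag{4}$$

Define $\mathcal P_x$ in the same way, except that, given $i$, the vector $a$ is conditioned to agree with $x_i$ in some coordinate. Then $S_x$ serves all of $\mathcal P_x$, so $\mathcal P_x$ is realizable. We may let the learner see the labels $w$ and $(i,a)$. On labels, $\mathcal P_x$ has density $\varphi_x$ with respect to $\mathcal Q$, where
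$$\varphi_x(w)=1,\qquad\varphi_x(i,a)=\frac{\mathbf 1\{\exists j:a_j=x_{ij}\}}{1-p}.$$

**Lemma B.5 (Second moment).** *Suppose $T\lambda p\le(1-p)K\ln q$. Let $\bar{\mathcal P}$ be the law of $T$ i.i.d. clients from $\mathcal P_x$, with $x$ uniform. Then*
$$\mathbb E_{\mathcal Q^T}\Big(\frac{d\bar{\mathcal P}}{d\mathcal Q^T}\Big)^2\le2^K .$$

*Proof.* Given $x$ and $x'$, let $J_i$ count the coordinates where $x_i$ and $x_i'$ agree, and put $J=\sum_iJ_i$. A uniform $a$ avoids both $x_i$ and $x_i'$ in every coordinate with probability
$$(1-1/q)^{J_i}(1-2/q)^{b-J_i}\le p^{2-J_i/b}\le p^2+p(1-p)\frac{J_i}{b}.$$
The last step uses convexity of $u\mapsto p^{2-u}$ on $[0,1]$. By inclusion–exclusion, the probability that $a$ agrees somewhere with $x_i$ and somewhere with $x_i'$ is at most $(1-p)^2+p(1-p)J_i/b$. Averaging over the type of client and over $i$,
$$\mathbb E_{\mathcal Q}[\varphi_x\varphi_{x'}]\le1+\frac{\lambda p}{1-p}\cdot\frac JK .$$
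By the assumption on $T$, the $T$-th power of the right-hand side is at most $q^J$. For independent uniform $x$ and $x'$ we have $J\sim\operatorname{Bin}(K,1/q)$. Hence the second moment equals
$$\mathbb E_{x,x'}\big(\mathbb E_{\mathcal Q}[\varphi_x\varphi_{x'}]\big)^T\le\mathbb E\,q^J=(2-1/q)^K\le2^K.\qquad\square$$

### B.2. Proof

**Parameters.** Put $\kappa=\eta/10$ and $\Gamma=\tilde r^2\ln\tilde r$. The hypothesis on $M$ implies $2\epsilon<1-\eta$. In this proof, "large" depends only on $\eta$.

Let $q$ be the least positive integer with $p=(1-1/q)^b\ge2\epsilon+\kappa$. Since $p\le e^{-b/q}$, we have $q\ge b/\ln(1/\kappa)$. Replacing $q$ by $q-1$ changes $p$ by at most $b/(q(q-1))$, which tends to zero. Thus, for large $\tilde r$,
$$2\epsilon+\kappa\le p\le2\epsilon+2\kappa,\qquad K\ln q\ge(1-3\kappa)\Gamma .$$
Set
$$\lambda=\frac{(1+\kappa)\epsilon}{p}\le\frac12,\qquad T=\left\lfloor\frac{(1-p)K\ln q}{(1+\kappa)\epsilon}\right\rfloor .$$
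Then Lemma B.5 applies, and $\epsilon T\ge(1-2\epsilon-7\kappa)\Gamma$ for large $\tilde r$. Therefore
$$\Delta:=\epsilon(T-M)\ge3\kappa\Gamma .$$

**A held-out test.** Given $T$ clients, run the learner on the first $M$. Let $\mathcal E$ be the event that its output fails to serve at most $(1+\kappa/2)\Delta$ of the remaining clients.

Under $\mathcal Q^T$, (4) shows that, given the output, each remaining client is independently unserved with probability at least $(1+\kappa)\epsilon$. The Chernoff bound gives $\mathcal Q^T(\mathcal E)\le e^{-\kappa^2\Delta/16}$. By Cauchy–Schwarz and Lemma B.5,
$$\bar{\mathcal P}(\mathcal E)\le2^{K/2}e^{-\kappa^2\Delta/32}.$$
The learner's internal randomness is independent of the clients and does not change the likelihood ratio.

Under $\mathcal P_x$, given an output with $\operatorname{err}(\hat S)\le\epsilon$, the expected number of failures is at most $\Delta$. By Markov's inequality, $\mathcal E$ then has probability at least $1-(1+\kappa/2)^{-1}\ge\kappa/3$. Consequently
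$$\mathbb E_x\Pr\nolimits_{\mathcal P_x}[\operatorname{err}(\hat S)\le\epsilon]\le\frac3\kappa\,2^{K/2}e^{-3\kappa^3\Gamma/32}.$$
Since $K\le\tilde r^2=o(\Gamma)$, the right-hand side is at most $e^{-\kappa^3\Gamma/16}$ for large $\tilde r$. Some $x$ does no better than the average. $\square$

## C. Proof of Theorem 5.1

### C.1. Basic Lemmas

We use three known results.

1. *Sketching* (Musco & Musco, 2020, Corollary 7, after minimizing over projections). There is an absolute constant $c\ge1$ with the following property. If $V$ has $v\ge c(\tilde r+\ln(1/\beta))/\theta^2$ columns and i.i.d. $\mathcal N(0,1/v)$ entries, then each fixed $X$ satisfies $(1-\theta)\ell(X)\le\ell(XV)\le(1+\theta)\ell(X)$ with probability at least $1-\beta$.
2. *Warren's bound* (in the form of Goldberg & Jerrum, 1995). A list of $N\ge\nu$ real polynomials of degree at most $D$ in $\nu$ variables has at most $(8eDN/\nu)^\nu$ sign patterns in $\{-,0,+\}^N$.
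3. *Relative deviations* (Anthony & Shawe-Taylor, 1993). Suppose a class of sets induces at most $\Pi$ subsets of any $2M$ points. The probability that some set $F$ in the class has $\mathcal P(F)-\mathcal P_M(F)>\alpha\sqrt{\mathcal P(F)}$ is at most $4\Pi e^{-M\alpha^2/4}$.

Put $\theta=\gamma/10$, $v=\lceil c(\tilde r+\ln(24/\epsilon))/\theta^2\rceil$ and $J=\lceil v/\theta\rceil$. For $Z\in\mathbb R^{v\times v}$ and $u>0$, define
$$F_{Z,u}=\Big\{X\in\mathbb R^{v\times v}:\ \sum_{j>\tilde r}\big\lfloor\sigma_j(X-Z)^2/u\big\rfloor\ge J\Big\}.$$
Rounding lowers the sum by at most $v\le\theta J$, so
$$\{X:\ell(X-Z)\ge(1+\theta)Ju\}\subseteq F_{Z,u}\subseteq\{X:\ell(X-Z)\ge Ju\}.\tag{5}$$

**Lemma C.1 (Small matrices).** *Let $\mathcal P'$ be any distribution on $\mathbb R^{v\times v}$. Except with probability $4(32eMJ)^{v^2+1}e^{-\gamma\epsilon M/8}$, all $Z$ and $u$ satisfy*
$$\mathcal P'(F_{Z,u})\le(1+\gamma)\mathcal P'_M(F_{Z,u})+\epsilon/2.\tag{6}$$

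*Proof.* Membership of $X$ is determined by the numbers $\min(J,\lfloor\sigma_j(X-Z)^2/u\rfloor)$. These are determined by the number of nonnegative eigenvalues of $(X-Z)^\top(X-Z)-iuI$ for each $i\in[J]$. Descartes' rule of signs is exact for real-rooted polynomials, so these counts are determined by the signs of the coefficients of the characteristic polynomials.

For each $X$ this gives $vJ$ polynomials of degree at most $2v$ in the $v^2+1$ variables $(Z,u)$. By Warren's bound, the class induces at most $(32eMJ)^{v^2+1}$ subsets of $2M$ points. Apply the relative deviation bound with $\alpha^2=\gamma\epsilon/2$. Then (6) follows from
$$\alpha\sqrt y\le\frac{\gamma y}{1+\gamma}+\frac{(1+\gamma)\alpha^2}{4\gamma}\qquad\text{and}\qquad(1+\gamma)^2\le4.\qquad\square$$

### C.2. Proof

Draw $U\in\mathbb R^{v\times m}$ and $V\in\mathbb R^{n\times v}$ with i.i.d. $\mathcal N(0,1/v)$ entries, independently of the sample. Apply the sketching result on each side. For each fixed $X$, with probability at least $1-\epsilon/12$,
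$$(1-\theta)^2\ell(X)\le\ell(UXV)\le(1+\theta)^2\ell(X).\tag{7}$$

Fix a sample on which (1) fails at some $(S,\tau)$. Both sides of (1) are right-continuous in $\tau$, so we may take $\tau>0$. Let $\mathcal B$ be the set of $W$ for which (7) fails at $X=W-S$. The expectation of $\mathcal P(\mathcal B)+2\mathcal P_M(\mathcal B)$ over $(U,V)$ is at most $\epsilon/4$. Hence, with probability at least $1/2$,
$$\mathcal P(\mathcal B)+2\mathcal P_M(\mathcal B)\le\epsilon/2.\tag{8}$$

Let $F=F_{USV,u}$, where $Ju=(1+\theta)^3\tau$. Since $\theta\le1/10$, we have $(1-\theta)^2(1+10\theta)\ge(1+\theta)^4$. For $W\notin\mathcal B$, (5) and (7) therefore give
$$\ell(W-S)>(1+\gamma)\tau\ \Longrightarrow\ UWV\in F\ \Longrightarrow\ \ell(W-S)>\tau .$$
Let $\mathcal P'$ be the law of $UWV$. When (8) holds, the failure of (1) implies
$$\mathcal P'(F)>(1+\gamma)\mathcal P_M'(F)+\epsilon-\mathcal P(\mathcal B)-2\mathcal P_M(\mathcal B)\ge(1+\gamma)\mathcal P_M'(F)+\epsilon/2,$$
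so (6) fails. By Fubini's theorem and Lemma C.1, (1) fails with probability at most $8(32eMJ)^{v^2+1}e^{-\gamma\epsilon M/8}$. This is at most $\delta$ when $C_\gamma$ is large enough.

For (2), note that $\sqrt\ell$ is the Frobenius distance to the matrices of rank at most $\tilde r$, and so is 1-Lipschitz. If $\Phi_M(S)\le1$, then $\ell(W_k-S)\le1$ for some $k$. Since $\|W-W_k\|_F\le2$, it follows that $\ell(W-S)\le9$ almost surely. Integrating (1),
$$\Phi(S)=\int_0^9\mathcal P\{\ell(W-S)>y\}\,dy\le(1+\gamma)^2\Phi_M(S)+9\epsilon.\qquad\square$$

## D. Proof of Theorem 5.2

Put $b=s+1$ and $N=\lfloor\tilde r/2\rfloor$. As in Appendix B, we may assume $m=n=\tilde r+b$. For large $\tilde r$, Lemma B.1 with $\kappa=\eta/10$ gives $t\ge\tilde r^2/(5b)$ blocks. Draw $y$ uniformly from $[0,1]^t$, and let $S_y$ be $X(y_1\mathbf 1,\dots,y_t\mathbf 1)$ padded with zeros. Its rank is at most $N\le\tilde r$, so it serves the zero target.

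For each $i$, pair the $\tilde r$ rows outside $R_i$ bijectively with the $\tilde r$ columns outside $R_i'$, never pairing two indices in $[N]$. This is possible because at least $N$ columns lie outside $[N]$. Let $\Pi_i$ be the 0/1 matrix of this pairing. A client has target zero with probability $1-2\epsilon$. Otherwise its target is
$$W=y_iE_{R_i}E_{R_i'}^\top+z\Pi_i,$$
with $i$ uniform in $[t]$ and $z$ uniform in $[1,2]$.

In $W-S_y$, each nonzero entry of $z\Pi_i$ is the only nonzero entry in its row or in its column. Deleting its row and column thus lowers the rank by exactly one. After all $\tilde r$ deletions, what remains is $y_iI-S_y[R_i,R_i']=0$. Hence $\operatorname{rank}(W-S_y)=\tilde r$, and the population is realizable.

For any $S$, the coefficient of $z^{\tilde r}$ in $\det(W-S)$ is $\pm\det(y_iI-S[R_i,R_i'])$. Suppose block $i$ is absent from the sample. Given the sample and the output $\hat S$, the value $y_i$ is still uniform, so it is almost surely not an eigenvalue of $\hat S[R_i,R_i']$. Then $\operatorname{rank}(W-\hat S)=\tilde r+b>\tilde r+s$ for almost every client of that block.

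The expected number of nonzero targets in the sample is $2\epsilon M\le t/8$. So, with probability at least $3/4$, fewer than $t/2$ blocks appear, and then $\operatorname{err}_s(\hat S)>\epsilon$. This holds on average over $y$, and hence for some $y$. $\square$
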